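\documentclass[10pt]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfq}{\mathbf{q}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\tp}{\operatorname{top}}

\title{An Empty Droop Core in a Countable Election:\\ Limits of Dual Certificates in Approval-Based Multi-Winner Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every finite approval election has a committee that is core-stable under the Droop quota. We show that this fails with countably many voters and candidates, already for three seats and deviations of size two. Three is the smallest number of seats for which it can fail. The example also limits the duality method of Berker et al., which certifies non-emptiness in finite elections by lotteries over committees. Their lotteries for singleton deviations use at most $k+1$ committees, where $k$ is the number of seats. For deviations of a fixed size $t\ge2$, we prove that the number of committees needed is bounded by a function of $k$ if and only if $t$ does not divide $k+1$. In that case the Droop quota is not optimal for size $t$: every election, finite or countable, has a committee against which all deviations of that size fall short of the quota by a margin depending only on $k$ and $t$.
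\end{abstract}

\section{Introduction}

In an approval-based multi-winner election, each voter names the candidates she likes, and $k$ candidates are chosen. \emph{Core stability} \citep{Aziz17} asks that no group of voters could all do better by filling their own share of the seats. Under the \emph{Hare quota}, a group may claim $t$ seats if it makes up at least a $t/k$ fraction of the electorate. Under the \emph{Droop quota}, it only needs to exceed a $t/(k+1)$ fraction. \citet{Becker26} recently proved that every finite election has a stable committee, even under the Droop quota.

\citet{Berker25} had earlier observed that no smaller quota is possible. They also reformulated non-emptiness by linear programming duality. Suppose that an adversary assigns a deviation to every committee. A \emph{certificate} is a lottery over committees under which no single vote prefers the assigned deviation too often. When all deviations are singletons, \citeauthor{Berker25} build a certificate from $k+1$ committees, however many candidates there are. They point out that their construction breaks down for deviations of size two.

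We show that, for three seats and deviations of size two, no construction with a bounded number of committees can work. The reason is the following election.

\begin{ex}[Running example]\label{ex:words}
Let $k=3$. The candidates are the non-empty finite binary words. For each $n\ge1$ there are two voters, $(n,0)$ and $(n,1)$, each of weight $3^{-n}$. Voter $(n,j)$ approves the words whose $n$th letter exists and equals $j$.

Consider $W=\{0,01,110\}$ and $T=\{1010,1011\}$. The voters $(1,1)$, $(2,0)$, $(3,1)$, $(4,0)$ and $(4,1)$ all prefer $T$ to $W$. Their weight is $41/81$, which exceeds the Droop threshold $2/4$ for two seats. Every committee is blocked in the same way. At each position that the committee reaches, write a letter that it uses there at most once. Then extend the resulting word in both possible ways.
\end{ex}

\subsection{Existence Proofs for the Core}

Early results covered three seats and lotteries \citep{Cheng19}, and elections with many copies of each candidate \citep{Brill24}. \citet{Peters25} used Proportional Approval Voting to reach eight seats under the Hare quota and five under the Droop quota. The general theorem of \citet{Becker26} maximizes a new objective, \emph{harmonic entropy}, over committees and payments. Arguments of this kind start from an optimal committee, and \mbox{Example~\ref{ex:words}} shows that their conclusion can fail when there is none.

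On the quantitative side, \citet{Fang26} determines the extremal stability margin of \citet{Berker25} for candidate-disjoint approval chains. Two recent papers exhibit other difficulties at the Droop quota. \citet{Kehne26} shows that Droop justified representation cannot be learned from a bounded sample of voters. The preprint \citet{Droop26} proves a hardness result for Droop core+, a fractional strengthening of the Droop core. Our results concern the ordinary Droop core and need no complexity assumptions. Closest in spirit to our lower bound is the theorem of \citet{Anbalagan15} that well-supported approximate Nash equilibria can require arbitrarily large supports. We use the same kind of digraph as they do.

\subsection{Contributions}

For deviations of one fixed size $t\le k$, there are exactly three cases.

\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|c|}
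\hline
 & $t=1$ & $t\ge2$, $t\mid k+1$ & $t\nmid k+1$\\
\hline\hline
Can the threshold $t/(k+1)$ be lowered? & no & no & yes\\
\hline
Can all committees of a countable election be blocked? & no & yes & no\\
\hline
Is certificate size bounded in terms of $k$? & yes & no & yes\\
\hline
\end{tabular}
\end{center}

The first column follows from \citet{Berker25}, and the top entry of the second is an elementary tie between equal parties. We prove the other five entries.

In Section~\ref{sec:empty}, we generalize Example~\ref{ex:words}. We obtain countable elections with an empty Droop core for every $k\notin\{1,2,4,6,10\}$, and we show that none exist for $k\le2$. In Section~\ref{sec:lower}, we transfer the obstruction to finite instances with $m$ candidates. There, certificates can need $\Omega(\log\log m/\log k)$ committees when $t\ge2$ divides $k+1$. In Section~\ref{sec:upper}, we prove the third column by analyzing the equality case of the harmonic entropy argument. For each single size $t\nmid k+1$, this improves the threshold of \citet{Becker26}, also in finite elections. We then bound how large the improvement can be. Two technical proofs are given in the appendix.

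\section{Preliminaries}

An \emph{election} consists of a finite or countably infinite set $C$ of candidates, a number of seats $1\le k<|C|$, and a \emph{vote distribution} $\bfx$. The latter is a Borel probability measure on the set $2^C$ of votes, with the product topology. The election has \emph{countably many voters} if $\bfx$ is concentrated on countably many votes. All our examples have this property, but our upper bounds do not need it.

A \emph{committee} is a set of $k$ candidates, and $\calM_k$ is the set of committees. A \emph{deviation} is a non-empty set of at most $k$ candidates. A vote $A$ \emph{prefers} $T$ to $W$ if $|A\cap T|>|A\cap W|$. The \emph{support} $\sigma(W,T)$ is the mass of the votes that do so.

\begin{defn}[Droop core]
A deviation $T$ \emph{blocks} $W$ if $\sigma(W,T)>|T|/(k+1)$. The \emph{Droop core} is the set of committees that no deviation blocks. The \emph{Hare core} is the set of committees $W$ with $\sigma(W,T)<|T|/k$ for all deviations $T$.
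\end{defn}

A \emph{deviation function} $D$ assigns a deviation $D(W)$ to each committee $W$. It is \emph{$t$-uniform} if all these deviations have size $t$.

\begin{defn}[Certificate]
Let $C$ be finite. A \emph{certificate} for $D$ is a distribution $\bfq$ on $\calM_k$ such that every vote $A\subseteq C$ satisfies
\[
\Pr_{W\sim\bfq}\big[A\text{ prefers }D(W)\text{ to }W\big]\le\frac{\mathbb E_{W\sim\bfq}\,|D(W)|}{k+1}.
\]
Its \emph{size} is the number of committees with positive probability.
\end{defn}

\citet{Berker25} show that, for given $m=|C|$ and $k$, the Droop core is always non-empty if and only if every deviation function has a certificate. By the theorem of \citet{Becker26}, certificates therefore always exist. Let $s(m,k,t)$ be the least $s$ such that every $t$-uniform deviation function on $m$ candidates has a certificate of size at most $s$.

We will use the \emph{chain argument} of \citet[Theorem~4]{Berker25} for $t=1$. Choose committees $W_1,\dots,W_{k+1}$ with $W_i\supseteq D(W_1)\cup\dots\cup D(W_{i-1})$. A vote that prefers $D(W_i)$ to $W_i$ approves a member of every later committee, so it supports no later deviation. Hence $s(m,k,1)\le k+1$. The same argument shows that every election, finite or not, has a committee that no singleton blocks.

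\section{Countable Elections with an Empty Droop Core}\label{sec:empty}

In Example~\ref{ex:words}, each position reached by the committee gives the deviation its proportional share of support. The next position gives twice its share, which outweighs all later positions together. This works whenever $k+1$ splits into at least two equal parts of size at least two.

\begin{thm}\label{thm:empty}
Let $k+1=gt$ with integers $g,t\ge2$. There is an election with countably many voters and candidates in which, for every set $W$ of at most $k$ candidates, some $T$ of size $t$ has $\sigma(W,T)>t/(k+1)$.
\end{thm}

\begin{proof}
Take $t$ candidates for each non-empty finite word over $\{0,\dots,g-1\}$. For every $n\ge1$ and every letter $j$, voter $(n,j)$ has weight $2\cdot3^{-n}/g$. She approves the candidates whose word has $j$ as its $n$th letter. The weights sum to $1$.

Let $n$ be the greatest length of a word in $W$, with $n=0$ if $W$ is empty. Since $|W|<gt$, for each $i\le n$ some letter $j_i$ occurs at position $i$ in at most $t-1$ members of $W$. Let $T$ consist of one candidate with the word $j_1\cdots j_n0$ and $t-1$ candidates with the word $j_1\cdots j_n1$.

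Each voter $(i,j_i)$ approves all $t$ members of $T$, so she prefers $T$. The voters $(n+1,0)$ and $(n+1,1)$ approve something in $T$ and nothing in $W$. Thus
\[
\sigma(W,T)\ge\frac1g\Big(1-3^{-n}+4\cdot3^{-n-1}\Big)=\frac{1+3^{-n-1}}{g}>\frac{t}{k+1}.\qedhere
\]
\end{proof}

\begin{cor}\label{cor:allk}
For every $k\notin\{1,2,4,6,10\}$, there is an election with countably many voters and candidates in which every committee is blocked by a deviation of size two or three.
\end{cor}

\begin{proof}
Theorem~\ref{thm:empty} applies directly if $k+1$ is even or equals $9$. Otherwise $k+1=K_1+K_2$, where $K_1=9$ and $K_2\ge4$ is even. Take the disjoint union of the elections for $K_1-1$ seats with $t_1=3$ and for $K_2-1$ seats with $t_2=2$. Give part $i$ total weight $K_i/(k+1)$. Any committee has at most $K_i-1$ members in some part $i$. That part supplies a deviation of size $t_i$ with support greater than $t_i/(k+1)$.
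\end{proof}

The running example has the fewest possible seats.

\begin{prop}\label{prop:two}
For $k\le2$, every election, finite or countable, has a non-empty Droop core.
\end{prop}

\begin{proof}
The chain argument settles $k=1$. Let $k=2$ and suppose that every committee is blocked. Call a committee \emph{wide} if more than $2/3$ of the votes approve one of its members. Every blocking pair is wide, and no singleton blocks a wide committee.

By the chain argument some committee is blocked by a pair, so a wide committee $W$ exists. It is blocked by a pair $T$, which in turn is blocked by a pair $T'$. A vote that prefers $T$ to $W$ approves either both members of $T$ or no member of $W$. Hence more than $1/3$ of the votes approve both members of $T$. These votes do not prefer $T'$ to $T$, so $\sigma(T,T')<2/3$, a contradiction.
\end{proof}

With countably many voters, any positive slack restores existence. Given $\eta>0$, replace $\bfx$ by a rational distribution on finitely many votes within total variation distance $\eta$. These votes split the candidates into finitely many indistinguishable classes. Keep $k+1$ candidates from each class, or the whole class if it is smaller. The theorem of \citet{Becker26} then gives a committee $W$ with $\sigma(W,T)\le|T|/(k+1)+\eta$ for all deviations $T$ of the original election. In particular, our examples have a non-empty Hare core.

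\section{From Countable Elections to Lower Bounds}\label{sec:lower}

Truncating the words does not give a lower bound on certificates, since a certificate could use only words of the greatest length. We need a finite substitute for ``longer than'' that has no last level but looks acyclic to every small family of committees. Finite digraphs with this property were first constructed by \citet[Theorem~4.4]{Anbalagan15}. We include a direct construction to bound their size.

\begin{lemma}\label{lem:digraph}
For $k\ge2$ and $s\ge1$, there is a digraph on at most $2^{(s+1)k^{s+1}}$ vertices with no directed cycle of length at most $s$, in which every set of at most $k$ vertices has a common out-neighbor.
\end{lemma}

\begin{proof}
The vertices are the sequences $(X_0,\dots,X_s)$ of subsets of $\{1,\dots,k^{s+1}\}$ with $|X_0|=1$, and with $|X_i|\le k^i$ and $X_0\cap X_i=\emptyset$ for $i\ge1$. Draw an arc $X\to X'$ if $X_i\subseteq X'_{i+1}$ for all $i<s$. A cycle of length $\ell\le s$ through $X$ would give $X_0\subseteq X_\ell$, which is impossible.

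Given at most $k$ vertices, let $X'_{i+1}$ be the union of their sets $X_i$. These unions use at most $k+\dots+k^s<k^{s+1}$ elements, so an unused element is available for $X'_0$.
\end{proof}

\begin{thm}\label{thm:lower}
There is an absolute constant $c$ with the following property. If $k+1=gt$ with integers $g,t\ge2$, then $s(m,k,t)>s$ for all integers $s\ge1$ and $m\ge2^{k^{cs}}$. In particular, $s(m,3,2)=\Omega(\log\log m)$.
\end{thm}

\begin{proof}
Let $V$ be the vertex set from Lemma~\ref{lem:digraph}, and let $I$ be a set of $\lceil3s^2\ln|V|\rceil$ \emph{positions}. Choose sets $I_v\subseteq I$ for $v\in V$ so that none is contained in the union of at most $s-1$ others. Such a cover-free family \citep{Erdos85} exists by the usual random choice. Put each position into each set independently with probability $1/s$. The probability of failure is then at most $|V|^s\exp(-|I|/(es))<1$.

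\emph{The candidates.} Take $t$ candidates for each pair $(v,f)$ of a vertex $v\in V$ and a word $f\colon I\to\{0,\dots,g-1\}$. This makes $t|V|g^{|I|}\le2^{k^{cs}}$ candidates for a suitable $c$. Add further copies until there are exactly $m$.

\emph{The deviation function.} For a committee $W$, choose a common out-neighbor $w(W)$ of the vertices of its members. For each position $i$, choose a letter $j_i(W)$ that at most $t-1$ members of $W$ have at position $i$. For $b\in\{0,1\}$, define
\[
f_b(i)=\begin{cases}b&\text{if }i\in I_{w(W)},\\ j_i(W)&\text{otherwise.}\end{cases}
\]
Let $D(W)$ consist of one copy of $(w(W),f_0)$ and $t-1$ copies of $(w(W),f_1)$.

\emph{No small certificate exists.} Let $\bfq$ be a distribution on at most $s$ committees, and put $V'=\{w(W):\bfq[W]>0\}$. Since $|V'|\le s$, the digraph induced on $V'$ is acyclic. Choose $u\in V'$ with no in-neighbor in $V'$. Choose a position $i\in I_u$ that lies in no $I_v$ with $v\in V'\setminus\{u\}$. For each letter $j$, let the vote $A_j$ approve all copies of all pairs $(v,f)$ with $v\in V'$ and $f(i)=j$.

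Consider a committee $W$ with $\bfq[W]>0$.
\begin{itemize}
\item If $w(W)\ne u$, then $A_{j_i(W)}$ approves all $t$ members of $D(W)$ and at most $t-1$ members of $W$.
\item If $w(W)=u$, then no member of $W$ has its vertex in $V'$. Both $A_0$ and $A_1$ approve nothing in $W$ and something in $D(W)$.
\end{itemize}
The second case has positive probability, so
\[
\sum_{j=0}^{g-1}\ \Pr_{W\sim\bfq}\big[A_j\text{ prefers }D(W)\text{ to }W\big]>1.
\]
One of the terms exceeds $1/g=t/(k+1)$, and $\bfq$ is not a certificate.
\end{proof}

Theorem~\ref{thm:lower} allows arbitrary probabilities and arbitrary committees. So, for odd $k\ge3$, no choice of weights and no replacement for the chain extends the singleton proof to pairs with a bounded number of committees.

\section{Upper Bounds Using Harmonic Entropy}\label{sec:upper}

If $t$ divides $k+1$, the threshold $t/(k+1)$ cannot be lowered even in finite elections. Take $(k+1)/t$ equal parties with $t$ candidates each. Every committee leaves some party short of a seat, and that party has weight exactly $t/(k+1)$. We now show that divisibility is necessary for such ties, and hence also for the phenomena of the last two sections.

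\begin{thm}\label{thm:gap}
Suppose that $t\le k$ does not divide $k+1$.
\begin{enumerate}
\item There is $\varepsilon=\varepsilon(k,t)>0$ such that every election with $k$ seats, finite or countable, has a committee $W$ with $\sigma(W,T)\le t/(k+1)-\varepsilon$ for all $T$ of size $t$.
\item The certificate size $s(m,k,t)$ is bounded as $m\to\infty$.
\end{enumerate}
\end{thm}

The committee in the first part may depend on $t$, and we make no claim about its stability against other sizes. Both parts use compactness and give no explicit constants.

\paragraph{Ties}
For the proof, write $K=k+1$ and rescale $\bfx$ to total mass $K$. The Droop threshold for size $t$ becomes $t$. A \emph{$(K,t)$-tie} is such a rescaled election in which every set of $K-1$ candidates faces some set of $t$ candidates with support at least $t$. Here we allow any $K\ge1$. We will show that ties exist only if $t\mid K$.

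We recall the objective of \citet[Section~5]{Becker26}. The \emph{harmonic entropy} of a probability vector $p$ with $d$ coordinates is
\begin{equation}\label{eq:F}
F(p)=\sum_{\ell\ge0}\Big(\frac1{\ell+1}-\tau_\ell(p)\Big),
\qquad
\tau_\ell(p)=\max_{J\ne\emptyset}\frac{\sum_{j\in J}p_j}{|J|+\ell}.
\end{equation}
Each term lies between $0$ and $\frac1{\ell+1}-\frac1{\ell+d}$, so the series converges uniformly. Thus $F$ is bounded and continuous for each $d$. It is also symmetric, concave, and unaffected by zero coordinates.

A \emph{payment system} for a finite set $X\subseteq C$ assigns to each vote $A$ a probability vector $p$ on $\{0\}\cup(A\cap X)$. The coordinate $p_0$ is the \emph{reserve}. We require that $p$ depend on the approvals of only finitely many candidates, and that every $c\in X$ receive $\int p_c\le1$. All integrals are with respect to $\bfx$. The \emph{value} of the system is $\int F(p)$, and $E(X)$ is the largest value. By concavity, it suffices to consider systems that depend only on $A\cap X$, so this maximum is attained.

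The main step shows that a tie forces a perfectly cohesive group.

\begin{lemma}\label{lem:cohesive}
Consider a $(K,t)$-tie with $K>t$ in which $E$ attains its maximum over committees. Then some set of votes of mass exactly $t$ approves $t$ candidates in common.
\end{lemma}

The next lemma lets us pass to limits in which the maximum is attained. Given a deviation function $D$ and a committee $W$, put $C^0(D,W)=W$. Obtain $C^{h+1}(D,W)$ from $C^h(D,W)$ by adding the members of $D(W')$ for all committees $W'\subseteq C^h(D,W)$. The size of $C^h(D,W)$ is bounded in terms of $h$ and $k$.

\begin{lemma}\label{lem:limit}
Let $K>t$. For each $n\ge1$, take an election of mass $K$ with $K-1$ seats, a $t$-uniform deviation function $D_n$, and a committee $W_n$. Suppose that $\sigma(W,D_n(W))\ge t-1/n$ for all committees $W\subseteq C^n(D_n,W_n)$. Then a $(K,t)$-tie exists.

If also $E(W_n)\ge E(W)-1/n$ for all committees $W$ of the $n$th election, then the tie can be chosen so that $E$ attains its maximum over committees.
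\end{lemma}

Both lemmas are proved in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Fix $t$. Suppose that a $(K,t)$-tie exists for some $K$ not divisible by $t$, and take the least such $K$. Support cannot exceed the total mass, so $K>t$. Apply Lemma~\ref{lem:limit} to this one election, with committees $W_n$ within $1/n$ of the supremum of $E$. We may thus assume that the maximum is attained. Lemma~\ref{lem:cohesive} gives a set $S$ of votes of mass $t$ that all approve a set $T$ of $t$ candidates.

Delete $S$. For any set $W'$ of $K-t-1$ candidates, choose a set $W\supseteq W'\cup T$ of size $K-1$. Some $T'$ of size $t$ has support at least $t$ against $W$. None of this support comes from $S$, whose votes already approve $t$ members of $W$. Every supporter also prefers $T'$ to $W'$. We have obtained a $(K-t,t)$-tie, contrary to minimality.

Hence there is no $(k+1,t)$-tie. If the first part failed, we would have elections in which every committee faces a deviation of size $t$ with rescaled support at least $t-1/n$. Lemma~\ref{lem:limit} would then give a tie.

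For the second part, let $b_n$ bound the number of committees inside any set $C^n(D,W)$. If $s(m,k,t)$ were unbounded, there would be $t$-uniform functions $D_n$ with no certificate of size at most $b_n$. Choose any committees $W_n$. No certificate for $D_n$ uses only committees inside $C^n(D_n,W_n)$. By the minimax theorem, some vote distribution makes $D_n(W)$ block every such committee $W$. Again Lemma~\ref{lem:limit} would give a tie.
\end{proof}

Together with Theorem~\ref{thm:lower}, this settles the case of pairs raised by \citet{Berker25}.

\begin{cor}
For $2\le t\le k$, the size $s(m,k,t)$ is bounded in $m$ if and only if $t\nmid k+1$. In particular, deviations of size two admit bounded certificates if and only if $k$ is even.
\end{cor}

\paragraph{The size of the gap}
We return to vote distributions of mass $1$. The next construction shows that, when $t\to\infty$ and $t/k\to0$, the denominator $k+1$ can be raised by only $o(1)$.

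\begin{prop}\label{prop:near}
For $2\le t\le k/2$, there is a finite election in which every committee faces a deviation of size $t$ with support at least
\[
\frac{t}{k+1+3/t+3t/k}.
\]
\end{prop}

\begin{proof}
Put $\ell=\lfloor t-t^2/k\rfloor$, so that $\ell\ge\lfloor t/2\rfloor\ge t/3$. Take $n=k\ell+t$ voters of equal weight. For each set of at most $\ell^2$ voters, take $t$ candidates approved by exactly that set. Fix a committee, and let $u_i$ be the number of its members that voter $i$ approves. Then $\sum_iu_i\le k\ell^2$. Let $S$ consist of $t\ell$ voters with the smallest values $u_i$.

First, $\sum_{i\in S}u_i\le t\ell(\ell-1)$. Otherwise every voter outside $S$ has $u_i\ge\ell$, and the total exceeds $t\ell(\ell-1)+(n-t\ell)\ell=k\ell^2$. Second, $u_i\le t-1$ for all $i\in S$. Otherwise more than $(k-t)\ell$ voters have $u_i\ge t$, and the total exceeds $(k-t)\ell t\ge k\ell^2$.

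List each $i\in S$ consecutively $u_i+1$ times, and deal the list cyclically into $t$ sets. No voter enters a set twice, and each set gets at most $\ell^2$ voters. Distinct candidates for these sets form a deviation that all of $S$ prefers. Its support is at least $t\ell/n=t/(k+t/\ell)$. Finally, $t/\ell-1\le(1+t^2/k)/\ell\le3/t+3t/k$.
\end{proof}

\section{Conclusion \& Future Directions}

Non-emptiness of the Droop core depends on finiteness already for three seats. For a single deviation size $t\ge2$, the condition $t\mid k+1$ decides whether the quota is optimal, whether countable counterexamples exist, and whether certificates must grow with the number of candidates.

We have not determined whether a countable election can have an empty Droop core for $k\in\{4,6,10\}$. In these cases $k+1$ is prime, so any example must combine several deviation sizes. It is also open how fast $s(m,3,2)$ grows, beyond the bound $\Omega(\log\log m)$. Finally, an explicit lower bound on $\varepsilon(k,t)$ would show how close Proposition~\ref{prop:near} is to optimal.

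\appendix

\section{On Section~\ref{sec:upper}}

Throughout the appendix, the total mass is $K=k+1$.

\subsection{Proof of Lemma~\ref{lem:cohesive}}

The scheme of adding one candidate and removing another, and the charging argument below, are due to \citet{Becker26}. We prove the inequalities that we use because we need their equality cases.

At each point of the proof, only finitely many candidates matter, so the votes fall into finitely many classes. We ignore classes of mass zero and call the others \emph{voters}, refining the classes when needed. Let $E^*$ be the maximum of $E$ over committees. A system for $X$ is \emph{optimal} if its value is $E(X)$. A candidate is \emph{saturated} if it receives exactly $1$.

For a probability vector $p$, write $\|p\|$ for its largest coordinate and $\tp(p)$ for the number of coordinates equal to $\|p\|$. Let $\tau$ be the unique solution of $\tau=\sum_j(p_j-\tau)_+$. The \emph{Robin Hood operator} $\Phi$ replaces each $p_j$ by $\min\{p_j,\tau\}$ and appends a new coordinate $\tau$. \citet[Section~5]{Becker26} establish the identity
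\begin{equation}\label{eq:RH}
F(\Phi(p))=F(p)+\|p\|.
\end{equation}
Since $0<\tau<\|p\|$, the operator strictly lowers every largest coordinate, and
\begin{equation}\label{eq:top}
\tp(\Phi(p))\ge\tp(p)+1.
\end{equation}

\begin{lemma}\label{lem:opt}
In an optimal system, every voter has $p_0=\|p\|$, and she pays $\|p\|$ to each unsaturated candidate that she approves.
\end{lemma}

\begin{proof}
Suppose that one of these coordinates is smaller than $\|p\|$. Raise it slightly, taking the money equally from all of her largest coordinates. The system remains feasible. For each $h$, the sum of her $h$ largest coordinates does not increase, so no $\tau_\ell$ in \eqref{eq:F} increases. Also $\tau_0=\|p\|$ strictly decreases. The value therefore increases, a contradiction.
\end{proof}

\begin{lemma}[Removing a candidate]\label{lem:remove}
Every set $U$ of $K$ candidates has $E(U)\le E^*+1$. Suppose that equality holds, and let $p$ be an optimal system for $U$. Then each voter can be given a probability vector $z$ on $A\cap U$ such that:
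\begin{enumerate}
\item[(a)] $\int z_c=1$ for all $c\in U$;
\item[(b)] $\Phi(z)=p$, where the new coordinate is the reserve;
\item[(c)] every voter approves some $a\in U$ for which $p^a$ is a payment system for $U\setminus\{a\}$ of value $E^*$. Here, under $p^a$, the voters who approve $a$ use $z$ with $z_a$ as their reserve, and all other voters use $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p$ be optimal for $U$, and let $Z$ be the set of unsaturated candidates. Put $\delta_a=1-\int p_a$. For $Y\subseteq Z$, let $\delta(Y)=\sum_{a\in Y}\delta_a$, and let $R(Y)$ be the total reserve of the voters who approve a member of $Y$. The total mass equals $|U|$, so $\delta(Z)=\int p_0>0$. Therefore
\[
\rho=\min_{\emptyset\ne Y\subseteq Z}\frac{R(Y)}{\delta(Y)}\le1.
\]
Fix a minimizing set $Y$.

We have $R(Y')\ge\rho\,\delta(Y')$ for all $Y'\subseteq Y$, with equality for $Y'=Y$. By the max-flow min-cut theorem, each voter who approves a member of $Y$ can split her whole reserve into amounts $e_a\ge0$, for $a\in A\cap Y$, so that $\int e_a=\rho\,\delta_a$ for all $a\in Y$. Among these splittings, choose one that minimizes $\int\sum_ae_a^2$.

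For these voters, set $z_c=p_c+e_c$ on $A\cap U$, with $e_c=0$ outside $Y$. By Lemma~\ref{lem:opt}, $p_a=p_0$ on $A\cap Y$ and $p_c\le p_0$ elsewhere. Hence $\sum_c(z_c-p_0)_+=p_0$. This gives $\Phi(z)=p$ and $\|z\|=p_0+\max_ae_a$.

Draw an arc $a\to b$ on $Y$ if some voter approves both and has $e_a<e_b$. There is no directed cycle. Otherwise, for each arc $a\to b$ of the cycle, let its voter move the same small total amount from $b$ to $a$. This preserves all constraints and decreases $\int\sum_ae_a^2$.

Let $a$ be a sink of this digraph. Every voter who approves $a$ has $z_a=\|z\|$. The system $p^a$ is feasible, since each $b\in Y$ receives at most $1-\delta_b+\rho\,\delta_b$ and the other payments are unchanged. By \eqref{eq:RH}, its value is
\[
E(U)-\int z_a=E(U)-1+(1-\rho)\delta_a.
\]
This is at most $E^*$, which proves the inequality.

Now suppose that $E(U)=E^*+1$. Then $\rho=1$, so $R(Z)\ge\delta(Z)=\int p_0$. Thus every voter approves a member of $Z$, and we may take $Y=Z$. This gives (a) and (b). Moreover, $p^a$ has value $E^*$ for every sink $a$, so it is optimal.

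For (c), it remains to show that every voter approves a sink. Suppose that the set $N'$ of voters who approve no sink is non-empty. Let $Z'\ne\emptyset$ consist of the candidates $b$ with $e_b>0$ for some voter in $N'$. Take $b\in Z'$. Since $b$ is not a sink, some voter $i$ approves $b$ and has $z_b<\|z\|$.

If $i$ approved a sink $a$, then Lemma~\ref{lem:opt} would force $b$ to be saturated under $p^a$. But under $p^a$ nobody pays more than $z_b$ to $b$, and some voter in $N'$ pays strictly less. By (a), $b$ is then unsaturated. Hence $i\in N'$. The candidate $b'$ at which her vector $e$ is largest lies in $Z'$, and $b\to b'$. Every member of $Z'$ thus has an out-neighbor in $Z'$, contradicting acyclicity.
\end{proof}

\begin{lemma}[Adding a candidate]\label{lem:add}
Let $p$ be a system of value $E^*$ for a committee $W$. For $c\notin W$, let $\lambda_c$ be the total reserve of the voters who approve $c$. Then $\lambda_c\le1$. If $\lambda_c=1$, then $W\cup\{c\}$ has an optimal system of value $E^*+1$ that agrees with $p$ on the voters who do not approve $c$.
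\end{lemma}

\begin{proof}
Assume $\lambda_c\ge1$. Obtain $p'$ by applying $\Phi$ for each voter who approves $c$, with the new coordinate paid to $c$. No old payment increases, and $c$ receives an amount $P$ with $0<P<\lambda_c$. By \eqref{eq:RH}, $\int F(p')=E^*+\lambda_c$.

Put $\theta=\min\{1,1/P\}$. Then $\theta p'+(1-\theta)p$ is a payment system for $W\cup\{c\}$. By concavity, its value is at least $E^*+\theta\lambda_c$. If $\lambda_c>1$, then $\theta\lambda_c>1$, contradicting Lemma~\ref{lem:remove}. If $\lambda_c=1$, then $\theta=1$, and $p'$ is the required system.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cohesive}]
\emph{Step 1: consequences of a tie.}
Let $W$ be any committee with a system $p$ of value $E^*$. Take $T$ of size $t$ whose set $S$ of supporters against $W$ has mass at least $t$, and put $L=T\setminus W\ne\emptyset$. Define the \emph{charge} of a voter by
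\[
\chi=p_0\,|A\cap L|+\sum_{b\in A\cap T\cap W}p_b.
\]
Every supporter satisfies
\begin{equation}\label{eq:drop}
|A\cap L|\ge|A\cap(W\setminus T)|+1.
\end{equation}
Since $p_0=\|p\|$, this gives $\chi\ge1$ on $S$. On the other hand, Lemma~\ref{lem:add} and feasibility give $\int\chi\le t$. All of these inequalities are therefore tight:
\begin{enumerate}
\item[(i)] $S$ has mass exactly $t$, with $\chi=1$ on $S$ and $\chi=0$ elsewhere;
\item[(ii)] $\lambda_c=1$ for every $c\in L$;
\item[(iii)] every member of $T\cap W$ is saturated.
\end{enumerate}
For a supporter, $\chi=1$ forces equality in \eqref{eq:drop}, and it forces $p_b=p_0$ for all $b\in A\cap(W\setminus T)$. A voter outside $S$ has $\chi=0$, so she approves nothing in $L$. In both cases,
\begin{enumerate}
\item[(iv)] every voter satisfies $|A\cap L|\le\tp(p)$.
\end{enumerate}

\emph{Step 2: an extremal choice.}
By (ii) and Lemma~\ref{lem:add}, the equality case of Lemma~\ref{lem:remove} occurs. Among all triples $(U,p,z)$ as in that case, and all voters, choose a triple and a voter $i$ for which $\tp(z)$ is smallest. Call this number $d$. Let $a$ be a candidate provided for $i$ by (c). From now on, apply Step~1 to $W=U\setminus\{a\}$ and the system $p^a$, obtaining $T$, $S$ and $L$.

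\emph{Step 3: $|L|\le d$.}
Under $p^a$, the vector of voter $i$ is $z$, up to the names of its coordinates. Suppose that a part of $i$ of positive mass does not approve some $c\in L$. By (ii) and Lemma~\ref{lem:add}, this part keeps its vector in an optimal system for $W\cup\{c\}$ of value $E^*+1$. Lemma~\ref{lem:remove} gives it a vector $z'$ with $\Phi(z')=z$, up to names. By \eqref{eq:top}, $\tp(z')<d$, contradicting the choice of $d$. Hence $i$ approves all of $L$, and (iv) gives $|L|\le d$.

\emph{Step 4: every supporter approves $a$.}
Consider a voter who does not approve $a$. Her vector $z$ has at least $d$ largest coordinates, all belonging to members of $W$. Under $p^a$ she uses $\Phi(z)$, so she pays each of these candidates $b$ strictly less than $z_b$. Nobody pays more than $z_b$, so by (a) these candidates are unsaturated. By (iii), they lie outside $T$. If she were a supporter, \eqref{eq:drop} would give $|L|\ge d+1$, contrary to Step~3.

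\emph{Step 5: cohesion.}
By Step~4 and (a), the total reserve of $S$ under $p^a$ is at most $\int z_a=1$. A supporter approves at most $t-1$ members of $W$, and her reserve is her largest coordinate. Her reserve is therefore at least $1/(|A\cap W|+1)\ge1/t$. Since $S$ has mass $t$, equality holds throughout. Every supporter thus approves exactly $t-1$ members of $W$, and so she approves all $t$ members of $T$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:limit}}

\begin{proof}
Write $C_n^h=C^h(D_n,W_n)$. Label the candidates of $C_n^{n+1}$ by $1,2,\dots$, listing first those of $C_n^0$, then the new ones of $C_n^1$, and so on. Restrict all votes to these candidates. The $n$th vote distribution becomes a measure of mass $K$ on the compact metrizable space $2^{\mathbb N}$.

For fixed $h$ and $n\ge h$, there are only finitely many possibilities for $C_n^h$ and for the restriction of $D_n$ to the committees inside it. Pass to a diagonal subsequence along which these data are eventually constant for each $h$, and along which the measures converge weakly. Let $C$ be the union of the limiting sets, let $D$ be the limiting deviation function, and restrict the limiting votes to $C$.

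Events that depend on finitely many candidates are both open and closed, so their masses converge. Hence $\sigma(W,D(W))\ge t$ for every committee $W\subseteq C$. In particular $D(W)\not\subseteq W$, so $|C|\ge K$. This is a $(K,t)$-tie.

For the second claim, note that $E(W)$ is a continuous function of the finitely many masses of the events $\{A:A\cap W=B\}$. It is upper semicontinuous because $F$ is continuous and the payment vectors range over a compact set. For lower semicontinuity, multiply all payments of an optimal system by $1-\eta$ and move the rest to the reserves. The resulting system is feasible for all nearby masses, and its value tends to $E(W)$ as $\eta\to0$.

Each $W_n$ has the labels $\{1,\dots,k\}$. Passing to the limit in $E(W_n)\ge E(W)-1/n$ shows that this committee maximizes $E$ in the limiting election.
\end{proof}

\end{document}
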